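# The price of regularity in neural networks: A trichotomy for M of N theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular networks are single hidden layer networks whose weights have consistent signs. They were singled out because their input vectors can be ordered, which supports a sound and complete extraction of rules. In this paper, we ask how many hidden neurons a regular network needs in order to hold a given set of rules.

We answer the question for every fixed, negation-free theory whose premises are majority *M of N* conditions on disjoint groups of inputs. With $p$ inputs, the answer is $\Theta(1)$, $\Theta(p)$ or $2^{\Theta(p)}$. No other growth rate occurs, and a finite criterion decides between the three. For instance, two rules with two premises each need $\Theta(p)$ hidden neurons. If one rule receives a third premise, they need $2^{\Theta(p)}$, although ten hidden neurons suffice in a non-regular network. The lower bounds allow arbitrary real weights and arbitrary nondecreasing activation functions.

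We then show that the gap between a constant and $2^{\Omega(p)}$ also occurs when the non-regular network has bounded weights. Finally, we show that a regular network needs $2^{\Theta(\sqrt p)}$ hidden neurons even to reach a high constant fidelity to the above two rules.

*Keywords:* Rule extraction; Regular networks; M of N rules; Monotone threshold circuits; Lower bounds

## 1. Introduction

A neural network is easier to explain when each of its inputs acts in one direction only. D'Avila Garcez, Broda and Gabbay [4] built a method of rule extraction on this observation. They call a network *regular* when the signs of its weights are consistent, and show that the output of such a network respects an ordering on the input vectors. For regular networks they give a sound and complete extraction algorithm. For other networks they retain soundness only.

This suggests that, whenever the knowledge at hand is monotone, one should work with a regular network. Such a network always exists, since one may spend a hidden neuron on each minimal input vector that is accepted. Whether the suggestion is practical depends on the size of the smallest one.

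The natural test cases are the compact rules of [4,15]. An *M of N* premise $m(B)$ states that at least $m$ of the inputs in $B$ are true, and is computed by a single neuron with positive weights. One might therefore expect a few rules with a few such premises to fit into a small regular network. Consider the theories

$$R_1=\{\,m(B_1)\wedge m(B_2)\to x,\quad m(B_3)\to x\,\},$$

$$R_2=\{\,m(B_1)\wedge m(B_2)\to x,\quad m(B_3)\wedge m(B_4)\to x\,\},$$

$$R_3=\{\,m(B_1)\wedge m(B_2)\to x,\quad m(B_3)\wedge m(B_4)\wedge m(B_5)\to x\,\},$$

where the $B_i$ are disjoint sets of $2m-1$ inputs. We will see that their smallest regular networks have, respectively, a constant, a linear and an exponential number of hidden neurons.

In this paper, we prove that these are the only possibilities for any fixed monotone combination of such premises, and we characterize each of them. Without regularity, a constant number of sigmoidal hidden neurons is enough in all cases. The classification thus measures the cost of the sign restriction alone.

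In Section 2, we discuss earlier lower bounds. In Section 3, we fix the notation and state the problem. In Section 4, we introduce the criterion and construct the small networks. In Section 5, we prove the matching lower bounds and obtain the trichotomy (Theorem 17). In Section 6, we compare regular with non-regular networks, and treat bounded weights and fidelity. Section 7 concludes.

## 2. Related work

Daniels and Velikova [3] showed that single hidden layer networks with positive weights cannot approximate all monotone functions of real inputs. Mikulincer and Reichman [12] gave a related result for interpolation, by grouping the hidden neurons according to their heaviest input. We borrow that idea in Lemma 13. On Boolean inputs, however, every monotone classification is representable, and the question is one of size.

Regarding size, [12] derives from monotone circuit lower bounds a function that has unrestricted networks of polynomial size, but needs $\exp(p^{\alpha})$ neurons, for some $\alpha>0$, in positive threshold networks of any depth. Following Yao [17], Håstad and Goldmann [8] separated consecutive depths of positive threshold circuits with arbitrary weights. For one hidden layer their bound is $2^{\Omega(p^{1/4})}$, for a formula with polynomially many gates. Hofmeister [10] proved a bound of $2^{\Omega(\sqrt p)}$ on the number of wires of unweighted monotone threshold circuits with one hidden layer. Chen, Oliveira and Servedio [2] extended it to $2^{\Omega(p^{1/k})}$ at depth $k$. These last two results depend on the restriction on weights, since their target function is a single weighted neuron.

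Our criterion refines one from threshold logic. Elgot [5] and Taylor and Zwicker [14] characterized threshold functions by the absence of *trades* between true and false vectors. Gvozdeva and Slinko [6] characterized roughly weighted functions by the absence of what we call strict trades. Neither condition marks the boundary between polynomial and exponential regular networks. The following example shows this for the first condition, and Example 9 will show it for the second.

**Example 1** (*A linear network for $R_2$*). Let $x_u\in\{0,1\}$ be the value of input $u$. Let $n_i=\sum_{u\in B_i}x_u$, and let $y_i$ be the truth value of $m(B_i)$. The function $y_1y_2\vee y_3y_4$ is not a threshold function of the $y_i$. Nevertheless, it is true iff

$$(y_1n_2+y_2n_1)+(y_3n_4+y_4n_3)\ge 2m. \tag{1}$$

Indeed, each bracket is at least $2m$ if the corresponding rule fires, and at most $m-1$ otherwise. Moreover, $y_1n_2=\sum_{u\in B_2}(x_u\wedge y_1)$, and each $x_u\wedge y_1$ is a single neuron with a very large weight on $u$. Thus, (1) is a regular network with $p$ hidden neurons.

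A lower bound must therefore deal with neurons that single out individual inputs. It must also deal with output weights that magnify the effect of a neuron on very few input vectors.

In summary, the contribution of this paper is a complete classification, with matching bounds, for a natural family of theories. It yields an exponential separation in which the small network has a *constant* number of hidden neurons and the lower bound is $2^{\Omega(p)}$. Both are optimal up to the constants involved, and we know of no earlier separation of this strength. Unlike the bound of [12], ours concerns a single hidden layer, as the definition of regularity requires.

## 3. Preliminaries

### 3.1. General

We write $[E]\in\{0,1\}$ for the truth value of a statement $E$. Inequalities between vectors hold in every coordinate. We use three standard results.

- *Tucker's theorem* [16]. For every real matrix $A$ there are vectors $\xi\ge0$ and $\lambda\ge0$ such that $A\xi\ge0$, $A^{T}\lambda\le0$, $A\xi+\lambda>0$ and $\xi-A^{T}\lambda>0$.
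- *Harris's inequality* [7]. Under the uniform distribution on a Boolean cube, a nondecreasing function $f$ and a nonincreasing function $f'$ satisfy $\mathbb E[ff']\le\mathbb E f\,\mathbb E f'$.
- *Chernoff's bound*, which holds for sampling without replacement by [9, Theorem 4]. If $Z$ is the sum of a uniform sample of fixed size from a list of numbers in $[0,\tau]$, where $\tau>0$, then

$$\Pr[Z<\tfrac12\mathbb E Z]\le\exp(-\mathbb E Z/(8\tau)). \tag{2}$$

The next lemma is the familiar deletion argument that finds a subgraph of large minimum degree in a dense graph.

**Lemma 2.** *Let $k$ partitions of a nonempty finite set $\Omega$ be given, and let $\Omega_0$ contain at least half of $\Omega$. There is a nonempty $\Omega^*\subseteq\Omega_0$ such that every class $C$, of any of the partitions, either misses $\Omega^*$ or satisfies $|C\cap\Omega^*|\ge|C|/(2k)$.*

**Proof.** Start from $\Omega_0$. While some class $C$ violates the condition, delete its remaining elements. Each class is used at most once, and causes fewer than $|C|/(2k)$ deletions. Hence, fewer than $|\Omega|/2$ elements are deleted in total. □

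### 3.2. Neural networks

We identify an input vector with the set $X$ of its true inputs. The choice between the codings $\{0,1\}$ and $\{-1,1\}$ affects only the scale of the weights and the thresholds. For a weight vector $w$, let $w(X)=\sum_{u\in X}w(u)$. A network with $r$ hidden neurons *accepts* $X$ iff

$$\sum_{k=1}^{r}c_k\,h_k(w_k(X))>\theta,$$

where each $h_k$ is nondecreasing and includes the threshold of its neuron. The network is *sigmoidal* if each $h_k$ is a translate of $h(t)=2/(1+e^{-t})-1$.

**Definition 3.** A network is *regular* if all the $c_k$ have the same sign and, for each input $u$, all the $w_k(u)$ have the same sign. It is *positive* if all these numbers are nonnegative. For a monotone Boolean function $f$, let $\operatorname{reg}(f)$ be the least number of hidden neurons of a regular network that computes $f$.

This is Definition 14 of [4], with zero weights and general activation functions allowed. A positive network accepts $X$ iff $F(X)>\theta$, where

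$$F(X)=\sum_{k=1}^{r}\varphi_k(w_k(X)),\qquad w_k\ge0,\quad\varphi_k\text{ nondecreasing}. \tag{3}$$

**Lemma 4.** *If a regular network differs from a monotone function $f$ on a fraction $\varepsilon\ge0$ of the input vectors, then some positive network of the same size differs from $f$ on a fraction at most $\varepsilon$.*

**Proof.** If all $c_k\le0$, replace $c_kh_k(t)$ by the nondecreasing function $c_kh_k(-t)$, and $w_k$ by $-w_k$. We may thus assume that all $c_k\ge0$.

Let $I$ be the set of inputs that have a negative weight, and let $f'$ be the function computed by the network. Fix the inputs outside $I$. By Harris's inequality,

$$\Pr[f\ne f']=\mathbb Ef+\mathbb Ef'-2\mathbb E[ff']\ge\mathbb Ef+\mathbb Ef'-2\,\mathbb Ef\,\mathbb Ef'.$$

The last expression is the probability of error when the network receives independent random values on $I$. After averaging over the other inputs, we see that some fixed values on $I$ give error at most $\varepsilon$. Absorb these values into the thresholds. □

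A *step* of $w$ is a function $\chi(X)=[w(X)\ge t]$, where $t\in\mathbb R$. Since there are finitely many input vectors, the function $F$ of (3) is a constant plus a nonnegative combination of steps of $w_1,\dots,w_r$. Conversely, a step can be approximated arbitrarily well by a steep sigmoidal neuron, with no change of signs. All our upper bounds on $\operatorname{reg}$ use steps, and so they hold for sigmoidal networks too.

### 3.3. M of N theories

**Definition 5.** Let $g:\{0,1\}^d\to\{0,1\}$ be monotone and nonconstant. Let $B_1,\dots,B_d$ be disjoint *blocks* of $n=2m-1$ inputs each, so that $p=dn$. Put $y_i(X)=[\,|X\cap B_i|\ge m\,]$. The *M of N theory with outline $g$* is the function

$$g_n(X)=g(y(X)).$$

In other words, there is one rule for each minimal true vector of $g$. Our problem is to find the growth of $\operatorname{reg}(g_n)$ for fixed $g$. Constants in asymptotic notation may depend on $g$.

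## 4. Theories with small regular networks

### 4.1. Trades

We start with the reason why the outline of $R_3$ is not a threshold function.

**Example 6.** Let $g=y_1y_2\vee y_3y_4y_5$. Choose the true vectors $11000$ and $00111$ with probabilities $5/12$ and $7/12$. The mean is $(5,5,7,7,7)/12$. Now choose uniformly a false vector with one zero among the first two coordinates and one zero among the last three. The mean is $(6,6,8,8,8)/12$, which is larger in every coordinate.

**Definition 7** (*Trade*). A *trade* of $g$ is a pair of probability distributions, $\mu$ on $g^{-1}(1)$ and $\nu$ on $g^{-1}(0)$, such that $\mu_i\le\nu_i$ for all $i$. Here, $\mu_i=\mathbb E_\mu y_i$ and $\nu_i=\mathbb E_\nu y_i$. The *support* $\mathcal S$ of the trade is the union of the supports of $\mu$ and $\nu$. An index $a$ is *tight* if $0<\mu_a=\nu_a<1$. The trade is *strict* if $\mu_i<\nu_i$ for all $i$.

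In Example 1, the product $y_1n_2$ consults block 2 only when premise 1 holds. The following definition describes the trades for which no test of this kind settles the answer.

**Definition 8** (*Rigid trade*). A *shortcut* of a trade consists of a tight index $a$, a bit $b$ and an index $c$ such that

$$g(y)=y_c\quad\text{for all }y\in\mathcal S\text{ with }y_a=b.$$

A trade is *rigid* if it has no shortcut.

In a shortcut we always have $c\ne a$, because both true and false vectors of $\mathcal S$ take the value $b$ at a tight index. A strict trade has no tight index, and is therefore rigid.

**Example 9** (*Rigid but not strict*). Call $y\in\{0,1\}^6$ a transversal if $y_1+y_2=y_3+y_4=y_5+y_6=1$. Let $g(y)=1$ iff $\sum_i y_i\ge4$, or $y$ is a transversal with $y_1+y_3+y_5$ even. The uniform distributions on the four true and the four false transversals form a trade, with all means equal to $1/2$. After one coordinate is fixed, $g$ is a parity of two free bits on the remaining transversals. Hence, the trade is rigid. However, $g$ has no strict trade, since true vectors have at least three ones and false vectors have at most three.

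Write $\hat g(y)=2g(y)-1$.

**Lemma 10.** *For every nonempty $\mathcal T\subseteq\{0,1\}^d$ there are $v\ge0$ and $\theta$ for which one of the following holds.*

(i) *$\hat g(y)(v\cdot y-\theta)>0$ for all $y\in\mathcal T$.*

(ii) *There is a trade with support $\mathcal S\subseteq\mathcal T$ such that $v\cdot y=\theta$ on $\mathcal S$, $\hat g(y)(v\cdot y-\theta)>0$ on $\mathcal T\setminus\mathcal S$, and $v_a>0$ for every tight index $a$.*

**Proof.** Apply Tucker's theorem to the matrix with rows $\hat g(y)(y,-1,1)$, for $y\in\mathcal T$. Write $\xi=(v,\theta',\theta'')$ and $\theta=\theta'-\theta''$, so that $(A\xi)_y=\hat g(y)(v\cdot y-\theta)$. This number is positive wherever $\lambda_y=0$. If $\lambda=0$, we have (i).

Otherwise, the last two coordinates of $A^T\lambda\le0$ show that $\lambda$ gives equal mass to true and to false vectors. The first $d$ coordinates show that its two normalized parts form a trade. The number $\lambda^TA\xi$ is both nonnegative and nonpositive, so $(A\xi)_y=0$ on the support. Finally, $(A^T\lambda)_a=0$ for a tight index $a$, and therefore $v_a>0$. □

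### 4.2. Building the network

**Proposition 11.** *If $g$ has no trade then $\operatorname{reg}(g_n)\le d$. If $g$ has no rigid trade then $\operatorname{reg}(g_n)\le2d^2n$.*

**Proof.** For the first claim, apply Lemma 10 to $\mathcal T=\{0,1\}^d$, and use the hidden neurons $y_1,\dots,y_d$.

For the second claim, add the neurons

$$x_u\wedge y_a=[\,nx_u+|X\cap B_a|\ge n+m\,],\qquad x_u\vee y_a=[\,nx_u+|X\cap B_a|\ge m\,],$$

for all $a$ and all $u\notin B_a$, where $x_u=[u\in X]$. There are now $d+2d(d-1)n\le2d^2n$ neurons. Let $\mathcal C$ consist of their nonnegative combinations plus arbitrary constants. We prove by induction on $|\mathcal T|$ that some $F\in\mathcal C$ satisfies

$$\hat g(y(X))\,F(X)>0\quad\text{whenever }y(X)\in\mathcal T.$$

The case $\mathcal T=\{0,1\}^d$ gives the claim.

The empty set is trivial. In case (i) of Lemma 10, take $F=v\cdot y-\theta$. In case (ii), the trade has a shortcut $(a,b,c)$. Put

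$$G(X)=[y_a(X)=b]\,\big(|X\cap B_c|-n/2\big).$$

Then $G=0$ when $y_a\ne b$. When $y(X)\in\mathcal S$ and $y_a=b$, the sign of $G$ is $\hat g(y(X))$, and $|G|\ge1/2$. Moreover,

$$G+\frac n2\,y_a=\begin{cases}\sum_{u\in B_c}(x_u\wedge y_a)&\text{if }b=1,\\[2pt] \sum_{u\in B_c}(x_u\vee y_a)-n/2&\text{if }b=0,\end{cases}$$

which belongs to $\mathcal C$.

The set $\mathcal T'=\{y\in\mathcal S:y_a\ne b\}$ is smaller than $\mathcal T$, because $a$ is tight. Let $F'\in\mathcal C$ be given for $\mathcal T'$ by induction, and set

$$F=\Lambda_1(v\cdot y-\theta)+\Lambda_2G+F'.$$

On $\mathcal T'$, the first two terms vanish. On $\mathcal S\setminus\mathcal T'$, the first term vanishes, and the second decides the sign if $\Lambda_2>2\max|F'|$. On $\mathcal T\setminus\mathcal S$, the first term decides the sign if $\Lambda_1$ is large enough. Since $v_a>0$, we may also require $\Lambda_1v_a\ge\Lambda_2n/2$, and then $F\in\mathcal C$. □

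## 5. Theories with large regular networks

We now turn trades into lower bounds. In Sections 5.1 and 5.2, a trade $(\mu,\nu)$ with support $\mathcal S$ is fixed. By Lemma 4, only positive networks need to be considered.

### 5.1. Frames

For a function $\kappa:\mathcal S\to\mathbb R$, let

$$\Delta(\kappa)=\mathbb E_\nu\kappa-\mathbb E_\mu\kappa.$$

This is linear in $\kappa$ and vanishes on constants. If $\kappa$ is Boolean then $\Delta(\kappa)\ge-1$. Let $\delta\in(0,1]$ be the least positive value of $\Delta$ on Boolean functions. It exists because $\Delta(1-g)=1$.

We test a network on true input vectors that are as small as possible, and on false ones that are as large as possible.

**Definition 12** (*Frame*). A *frame* $\omega$ specifies, for each $i$, a set $S_i\subset B_i$ of size $m-1$ and an element $e_i\in B_i\setminus S_i$. For $y\in\mathcal S$, the input vector $X_y(\omega)$ has the following part in block $i$.

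| | $y_i=0$ | $y_i=1$ |
|---|---|---|
| $g(y)=1$ | $\emptyset$ | $S_i\cup\{e_i\}$ |
| $g(y)=0$ | $S_i$ | $B_i$ |

The *pattern* of a function $F$ on $\omega$ is the function $F^\omega(y)=F(X_y(\omega))$ on $\mathcal S$.

Note that $y(X_y(\omega))=y$. Thus, if the network (3) computes $g_n$, then $\Delta(F^\omega)<0$ for every frame. By linearity, we reach a contradiction as soon as we find a nonempty set $\Omega^*$ of frames such that

$$\sum_{\omega\in\Omega^*}\Delta(\chi^\omega)\ge0\quad\text{for every step }\chi\text{ of every }w_k. \tag{4}$$

Put $Q=\bigcup_iS_i$ and $P=Q\cup\{e_1,\dots,e_d\}$. Every false $X_y$ contains $Q$, and every true $X_y$ is contained in $P$.

We call a pattern *$j$-neutral* if it is the constant 0, or the constant 1, or if it is $y\mapsto y_j$ and $\mu_j=\nu_j$. Neutral patterns have $\Delta=0$.

**Lemma 13.** *Let $\chi$ be a step of $w\ge0$. Suppose that a frame $\omega$ and an index $j$ satisfy*

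$$w(S_j)\ge w(P\setminus Q)\quad\text{and}\quad w(B_j\setminus S_j)\ge w(P\setminus Q). \tag{5}$$

*Then either $\chi^\omega$ is $j$-neutral or $\Delta(\chi^\omega)\ge\delta$.*

**Proof.** If $\chi(Q)=1$, the pattern is 1 on all false vectors. Then $\Delta\ge0$, with equality only if the pattern is constant. If $\chi(P)=0$, the pattern is 0 on all true vectors, and the same conclusion holds.

Now let $\chi(Q)=0$ and $\chi(P)=1$. For a false $y$ with $y_j=1$, we have $w(X_y)\ge w(Q)+w(B_j\setminus S_j)\ge w(P)$. For a true $y$ with $y_j=0$, we have $w(X_y)\le w(P)-w(S_j)\le w(Q)$. Hence, $\chi^\omega(y)\ge y_j$ on false vectors and $\chi^\omega(y)\le y_j$ on true vectors. It follows that $\Delta\ge\nu_j-\mu_j\ge0$. If $\Delta=0$ then $\mu_j=\nu_j$, and $\chi^\omega(y)=y_j$ throughout $\mathcal S$. □

Whenever inputs are ranked by weight, ties are broken by a fixed ordering.

**Proposition 14.** *If $g$ has a trade then $\operatorname{reg}(g_n)\ge m/(2d^2)$.*

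**Proof.** Call a frame bad for $w$ if some $e_i$ is among the $d$ heaviest elements of $S_i\cup\{e_i\}$, or among the $d$ heaviest elements of $B_i\setminus S_i$. Given either of these sets, $e_i$ is uniform among its $m$ elements. Thus, a fraction at most $2d^2/m$ of the frames is bad for $w$.

If $r<m/(2d^2)$, some frame $\omega$ is bad for no $w_k$. For each $k$, choose $j$ maximizing $w_k(e_j)$. Both $S_j$ and $B_j\setminus S_j$ contain $d$ elements at least as heavy as $e_j$, so (5) holds. Lemma 13 gives (4) with $\Omega^*=\{\omega\}$. □

### 5.2. Rigid trades

In a larger network, each $e_i$ may be exceptionally heavy for some neuron, and a single frame no longer suffices. We will compensate the frames with negative $\Delta$ by neighbouring frames with positive $\Delta$.

For an index $c$, the *lower $c$-line* through a frame consists of the frames with the same $S_c$ and the same data in all other blocks. The *upper $c$-line* consists of those with the same $S_c\cup\{e_c\}$ and the same data in all other blocks. Each line has $m$ frames, with distinct elements $e_c$. The lines form $2d$ partitions of the set of frames.

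The following lemma is the only place where the lower bound uses rigidity.

**Lemma 15.** *Let the trade be rigid, and let $\chi$ be a step. If both $c$-lines through $\omega$ contain a frame on which the pattern of $\chi$ is $j$-neutral, then $\chi^\omega$ is $j$-neutral.*

**Proof.** Let $\kappa^-$ and $\kappa^+$ be such patterns on the lower and the upper line. The false vectors $X_y$ do not change along the lower line, and the true ones do not change along the upper line. Hence, $\chi^\omega$ agrees with $\kappa^-$ on false $y$ and with $\kappa^+$ on true $y$. It suffices to show that $\kappa^-=\kappa^+$.

Let $D=\{y\in\mathcal S:g(y)\ne y_c\}$. For $y\in D$, block $c$ of $X_y$ is empty or full, so $X_y$ changes along neither line. Thus, $\kappa^-$ and $\kappa^+$ agree on $D$.

We claim that distinct $j$-neutral patterns differ on $D$. The set $D$ is nonempty, since otherwise $\mu_c=1$ and $\nu_c=0$. So the two constants differ on $D$. If $y\mapsto y_j$ is neutral and nonconstant on $\mathcal S$, then $j$ is tight. If it were equal to a constant $1-b$ on $D$, then $(j,b,c)$ would be a shortcut. This proves the claim. □

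**Proposition 16.** *If $g$ has a rigid trade then $\operatorname{reg}(g_n)\ge2^{\Omega(n)}$.*

**Proof.** Put $t=\lfloor\delta m/(32d^2)\rfloor$, and let $n$ be so large that $t\ge6d$. Suppose that a positive network with $r\le\frac14e^{t/24}$ hidden neurons computes $g_n$.

*Choice of frames.* Consider the weight vector $w$ of one neuron. Let $H_i$ consist of the $t$ heaviest elements of $B_i$, and let $\tau_i$ be the least weight in $H_i$. Choose $j=j(w)$ maximizing $\tau_j$. Call a frame *balanced* for $w$ if both $S_j$ and $B_j\setminus S_j$ contain at least $d$ elements of $H_j$.

In a uniform frame, each of the two counts has mean at least $t/3\ge2d$. By (2), the frame is unbalanced with probability at most $2e^{-t/24}$. Hence, at least half of the frames are balanced for all the neurons. By Lemma 2, there is a nonempty set $\Omega^*$ of such frames that meets each line in either no frame or at least $m/(4d)$ frames.

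*Counting.* Fix a neuron $w$ and a step $\chi$ of $w$. Call $e_i$ *heavy* if $e_i\in H_i$. Call $\omega$ *neutral* if $\chi^\omega$ is $j(w)$-neutral. Let $q_k$ be the number of non-neutral frames of $\Omega^*$ in which exactly $k$ of the $e_i$ are heavy.

If no $e_i$ is heavy then $w(P\setminus Q)\le d\tau_j$, and balance gives (5). By Lemma 13, every frame counted by $q_0$ has $\Delta\ge\delta$.

Now take a frame counted by $q_k$, with $k\ge1$, and let $e_c$ be heavy in it. By Lemma 15, one of its $c$-lines contains no neutral frame. Assign the frame to this line. The line has at most $t$ frames with $e_c$ heavy, so at most $t$ frames are assigned to it. It also has at least $m/(4d)-t\ge m/(8d)$ frames of $\Omega^*$ in which $e_c$ is not heavy, and all of these are counted by $q_{k-1}$. Since every frame lies on $2d$ lines,

$$q_k\le t\cdot\frac{2d\,q_{k-1}}{m/(8d)}\le\frac\delta2\,q_{k-1}.$$

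Therefore, $\sum_{k\ge1}q_k\le\delta q_0$, and

$$\sum_{\omega\in\Omega^*}\Delta(\chi^\omega)\ge\delta q_0-\sum_{k\ge1}q_k\ge0.$$

This is (4), a contradiction. □

### 5.3. Assembling the classification

**Theorem 17** (Trichotomy). *Let $g$ be a nonconstant monotone function of $d$ variables, and let $p=dn$.*

(a) *If $g$ has no trade then $\operatorname{reg}(g_n)\le d$.*

(b) *If $g$ has a trade, but no rigid trade, then $\operatorname{reg}(g_n)=\Theta(p)$.*

(c) *If $g$ has a rigid trade then $\operatorname{reg}(g_n)=2^{\Theta(p)}$.*

**Proof.** Combine Propositions 11, 14 and 16. For the upper bound in (c), use one hidden neuron for each minimal accepted input vector. □

Case (a) holds exactly when $g$ is a threshold function. The criterion is effective: rigidity depends only on the support and the tight indices, and each choice of these can be tested by linear programming. For rules that share no premise, it takes a simple form.

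**Corollary 18.** *Suppose that no premise occurs in two rules, and call a rule long if it has at least two premises. With at most one long rule, $\operatorname{reg}(g_n)=O(1)$. With exactly two long rules, each having two premises, $\operatorname{reg}(g_n)=\Theta(p)$. In all other cases, $\operatorname{reg}(g_n)=2^{\Theta(p)}$.*

**Proof.** In the first case, $g$ is a threshold function. In the second, add $2m\,y_i$ to the left side of (1) for each rule with the single premise $y_i$.

For the lower bounds, note that fixing inputs does not increase $\operatorname{reg}$. By making blocks empty or full, the second case reduces to $y_1y_2\vee y_3y_4$. This has the trade given by the uniform distributions on $\{1100,0011\}$ and $\{1010,0101\}$. The remaining cases reduce to Example 6 or to $y_1y_2\vee y_3y_4\vee y_5y_6$. For the latter, the uniform distributions on the minimal true and the maximal false vectors have means $1/3$ and $1/2$, and so form a strict trade. □

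**Remark 1.** Theorem 17 also holds for premises "$M_i$ of $N_i$" on disjoint blocks, provided that all $M_i$ and $N_i-M_i$ are of order $p$. By fixing inputs, such a theory can be obtained from some $g_n$, and can be reduced to some $g_{n'}$, with $n$ and $n'$ both of order $p$.

## 6. Comparison with non-regular networks

### 6.1. Networks of constant size

Without the sign restriction, the three cases collapse into one. The construction below relies on the smoothness of the activation function, an advantage over threshold units first shown in [11]. The clearing of denominators is in the spirit of [1].

**Proposition 19.** *Every $g_n$ is computed by a sigmoidal network with at most $2^d-1$ hidden neurons. For $R_3$, ten hidden neurons suffice.*

**Proof.** We have $e^{C}(1+h(t-C))/2\to e^t$ as $C\to\infty$. Hence, one hidden neuron can approximate the exponential of an affine function arbitrarily well on all input vectors.

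Put $z_i=|X\cap B_i|-n/2$. Over $y\in\{0,1\}^d$, the product $y\cdot z$ is maximized at $y(X)$, with a margin of at least $1/2$. Since $e^d>2^d$, the sum $\sum_y\hat g(y)\exp(2d\,y\cdot z)$ has the sign $\hat g(y(X))$. One of its $2^d$ terms is constant.

For $R_3$, let $U=e^{-6z_1}+e^{-6z_2}$ and $V=e^{-6z_3}+e^{-6z_4}+e^{-6z_5}$. If a rule fires then $\min(U,V)\le3e^{-3}<1$. Otherwise, $U,V\ge e^3$. Thus, $1/U+1/V-1$ is positive in the first case and negative in the second, and so is $U+V-UV$. The latter is a signed sum of eleven exponentials. Dividing by one of them leaves ten exponentials and a constant. □

These networks have very large output weights. To show that the gap does not depend on them, and to treat fidelity, we need a more robust lower bound.

### 6.2. A lower bound that tolerates errors

From now on, the trade is strict, as in Example 6. Put

$$\gamma=\min_i(\nu_i-\mu_i),\qquad\eta=\gamma/(192d^2),$$

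and fix an integer $K\ge12d/\eta$ with $4e^{-K\eta/96}\le\gamma/4$.

Let $s$ be an integer with $1\le s\le\sqrt n$, and let $\ell\in\{m-s,\dots,m-1\}^d$. For $y\in\mathcal S$, the *layer* $O_y(\ell)$ consists of the input vectors $X$ for which $|X\cap B_i|$ is as follows.

| | $y_i=0$ | $y_i=1$ |
|---|---|---|
| $g(y)=1$ | $\ell_i-Ks$ | $\ell_i+s$ |
| $g(y)=0$ | $\ell_i$ | $\ell_i+s+Ks$ |

On this layer, $y(X)=y$.

**Lemma 20.** *For all sufficiently large $n$, and all such $s$ and $\ell$, the following holds. For every positive network with $r\le\frac18\exp(\eta n/(48s))$ hidden neurons, there is a $y\in\mathcal S$ such that the network's answer differs from $g(y)$ on more than a fraction $1/(8|\mathcal S|)$ of $O_y(\ell)$.*

**Proof.** Suppose not.

*Frames.* A frame now specifies disjoint sets $S_i,E_i\subset B_i$ of sizes $\ell_i$ and $s$. Let $T_i$ be the rest of $B_i$. For large $n$, both $S_i$ and $T_i$ have size at least $n/3\ge Ks$. Put $Q=\bigcup_i S_i$ and $P=Q\cup\bigcup_iE_i$. Lower and upper $c$-lines keep $S_c$ and $S_c\cup E_c$ fixed, respectively, together with the data in all other blocks.

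An *extension* of a frame specifies sets $A_i\subseteq S_i$ and $A_i'\subseteq T_i$ of size $Ks$. It defines input vectors $X_y$ with the following parts.

| | $y_i=0$ | $y_i=1$ |
|---|---|---|
| $g(y)=1$ | $S_i\setminus A_i$ | $S_i\cup E_i$ |
| $g(y)=0$ | $S_i$ | $S_i\cup E_i\cup A_i'$ |

Call the extension *correct* if the network answers $g(y)$ on $X_y$ for every $y\in\mathcal S$. For a uniform frame and extension, $X_y$ is uniform on its layer, so the extension is incorrect with probability at most $1/8$. By Markov's inequality, for at least three quarters of the frames, at least half of the extensions are correct.

*Balance.* Let $t=\lfloor\eta n/s\rfloor$, which is at least $\eta n/(2s)$ for large $n$. For a neuron $w$, define $H_i$ and $\tau_i$ as in Proposition 16. For $u\in B_i$, put $\bar w(u)=\min(w(u),\tau_i)$. Choose $j$ maximizing $\bar w(B_j)$, and put $\sigma=(s/n)\bar w(B_j)$. Then $\bar w(B_j)\ge t\tau_j$ and $\sigma\ge\eta\tau_j/2$.

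Call a frame balanced for $w$ if $\bar w(S_j)$ and $\bar w(T_j)$ are both at least $\bar w(B_j)/6$. By (2), this fails with probability at most $2e^{-t/24}$. (If $\tau_j=0$ then $\sigma=0$, and both this claim and (6) below are trivial.) So at least three quarters of the frames are balanced for all the neurons.

Apply Lemma 2 to the frames that are balanced for all the neurons and have at least half of their extensions correct. We obtain a nonempty set $\Omega^*$ that contains a fraction at least $1/(4d)$ of every line that it meets.

In a balanced frame with a uniform extension, $\bar w(A_j)$ and $\bar w(A_j')$ have means at least $K\sigma/6$. By (2), each is below $K\sigma/12$ with probability at most $e^{-K\eta/96}$. Conditioning on correctness at most doubles these probabilities. Thus, for $\omega\in\Omega^*$ and a uniform correct extension,

$$\Pr\big[\,w(A_j)\ge d\sigma/\eta\ \text{ and }\ w(A'_j)\ge d\sigma/\eta\,\big]\ge1-\gamma/4. \tag{6}$$

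*Heavy sets.* Call $E_c$ heavy if $w(E_c)>\sigma/\eta$. Along a $c$-line, $E_c$ is a uniform $s$-subset of a set of size at least $n/3$. It meets $H_c$ with probability at most $3st/n\le3\eta$. Also, $\mathbb E\,\bar w(E_c)\le3\sigma$, so $\bar w(E_c)>\sigma/\eta$ with probability at most $3\eta$. Since $w=\bar w$ on $B_c\setminus H_c$, the set $E_c$ is heavy with probability at most $6\eta$. Consequently, among the frames of $\Omega^*$ on any $c$-line, a fraction at most $24d\eta$ has $E_c$ heavy.

*Counting.* For $\omega\in\Omega^*$, let $\Delta_F(\omega)$ be the mean of $\Delta(y\mapsto F(X_y))$ over the correct extensions. It is negative for the function $F$ of the network. As before, it suffices to show that $\sum_{\omega\in\Omega^*}\Delta_\chi(\omega)\ge0$ for each step $\chi$ of each neuron $w$.

If $\chi(Q)=\chi(P)$ then $\Delta_\chi(\omega)\ge0$, since false vectors contain $Q$ and true vectors lie in $P$. Call the other frames *crossing*, and let $C$ be their number in $\Omega^*$. We distinguish three cases.

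Case 1: no $E_i$ is heavy. Then $w(P\setminus Q)\le d\sigma/\eta$. When the event in (6) occurs, false vectors with $y_j=1$ have weight at least $w(P)$, and true vectors with $y_j=0$ have weight at most $w(Q)$. This gives $\Delta\ge\nu_j-\mu_j\ge\gamma$. Hence, $\Delta_\chi(\omega)\ge(1-\gamma/4)\gamma-\gamma/4\ge\gamma/2$.

Case 2: for some $c$, we have $\chi(Q\cup E_c)=1$ and $\chi(P\setminus E_c)=0$. False vectors with $y_c=1$ contain $Q\cup E_c$, and true vectors with $y_c=0$ lie in $P\setminus E_c$. Hence, $\Delta_\chi(\omega)\ge\gamma$.

Case 3: neither of the above. Then some $E_c$ is heavy, and $\chi(P\setminus E_c)=1$ or $\chi(Q\cup E_c)=0$. In the first event, every frame of the lower $c$-line is crossing, because $Q$ and $P\setminus E_c$ are constant on it. In the second, every frame of the upper $c$-line is crossing, because $Q\cup E_c$ and $P$ are constant on it. Summing over the lines that consist of crossing frames, we find at most $2d\cdot24d\eta\,C=\gamma C/4$ frames in this case.

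The total is therefore at least $(\gamma/2)(3C/4)-\gamma C/4\ge0$, a contradiction. □

### 6.3. Bounded weights and fidelity

We first take $s=1$, and obtain a separation from a network whose only growing part is its input layer.

**Theorem 21** (Bounded weights). *There are monotone functions $f_n$ of $p=5n$ inputs, for $n$ odd, with $\operatorname{reg}(f_n)=2^{\Theta(p)}$, that are computed by single hidden layer networks with $O(1)$ hidden neurons. With inputs in $\{-1,1\}$, all weights and thresholds of these networks are $O(1)$. The hidden neurons may be either steps or sigmoidal.*

**Proof.** Take the outline and trade of Example 6, so that $d=5$. Let $\zeta_i=|X\cap B_i|-m$. Define $f_n(X)=1$ iff

$$\sum_i\zeta_i>dK,\qquad\text{or}\qquad g_n(X)=1\ \text{ and all }\zeta_i\ge-K-1.$$

This function is monotone. For $s=1$, true layers have $\zeta_i\in\{-K-1,0\}$, and false layers have $\zeta_i\in\{-1,K\}$. So $f_n=g(y)$ on $O_y(\ell)$, and Lemmas 4 and 20 give the lower bound. The upper bound $2^p$ holds for every monotone function.

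There is a finite set $Z\subset\mathbb Z^d$, independent of $n$, such that $f_n=1$ iff $\sum_i\zeta_i>dK$ or $\zeta\in Z$. Let $L=(d-1)|Z|+1$, and let $\pi_k(\zeta)=\sum_ik^{i-1}\zeta_i$ for $1\le k\le L$. Suppose that $\pi_k(\zeta)\in\pi_k(Z)$ for all $k$. Then some $\zeta'\in Z$ satisfies $\pi_k(\zeta)=\pi_k(\zeta')$ for $d$ values of $k$. A polynomial of degree less than $d$ with $d$ roots is zero, so $\zeta=\zeta'$. Thus, $f_n=1$ iff

$$L\Big[\sum_i\zeta_i\ge dK+1\Big]+\sum_{k=1}^{L}\ \sum_{v\in\pi_k(Z)}\big([\pi_k(\zeta)\ge v]-[\pi_k(\zeta)\ge v+1]\big)>L-\tfrac12.$$

This network has at most $1+2L|Z|$ steps. In the coding $\{-1,1\}$, the sum of the inputs of $B_i$ is $2\zeta_i+1$, so no weight or threshold depends on $n$.

Finally, replace each step $[\pi\ge v]$ by $(1+h(\Lambda(\pi-v+\frac12)))/2$. Its value changes by at most $e^{-\Lambda/2}$, so a sufficiently large constant $\Lambda$ preserves all the answers. □

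We now take $s$ close to $\sqrt n$. By the *fidelity* between a network and a theory we mean the fraction of all input vectors on which they agree.

**Theorem 22** (Fidelity). *If $g$ has a strict trade, there is an $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, the smallest regular network with fidelity at least $1-\varepsilon$ to $g_n$ has $2^{\Theta(\sqrt p)}$ hidden neurons. In particular, this holds for $R_3$.*

**Proof.** Let $s=\lfloor\sqrt n\rfloor$. By Lemma 4, it suffices to bound the error of a positive network of the size allowed in Lemma 20. Some $y\in\mathcal S$ satisfies the conclusion of that lemma for at least $s^d/|\mathcal S|$ vectors $\ell$, and the corresponding layers are disjoint. Their block counts lie within $O(\sqrt n)$ of $n/2$. By Stirling's formula, each of these layers contains a fraction $\Omega(n^{-d/2})$ of all input vectors. The error is therefore at least a constant $\varepsilon_0>0$.

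For the upper bound, we recall the approximation of majority by a random monotone DNF, due to O'Donnell and Wimmer [13]. Fix a small $\alpha>0$, and let $k=\lceil\sqrt n/\alpha^2\rceil$. Take the disjunction of $2^k$ conjunctions, each of $k$ inputs drawn independently from a block. If a fraction $\rho$ of the block is true, this formula is true with probability between $1-\exp(-(2\rho)^k)$ and $(2\rho)^k$. It thus errs with probability at most $e^{-1/\alpha}$ whenever $|2\rho-1|\ge\alpha/\sqrt n$. This condition holds for all but a fraction $O(\alpha)+o(1)$ of the input vectors.

For small $\alpha$, each premise is therefore approximated to within $\varepsilon/d$ by a monotone DNF with $2^{O(\sqrt n)}$ terms. Substituting these into $g$ and expanding gives a monotone DNF with $2^{O(\sqrt n)}$ terms, which is a positive network. □

### 6.4. Discussion

The networks of Proposition 19 and Theorem 21 compute monotone functions. Hence, Search Space Pruning Rules 1 and 2 of [4] are valid for them, although the equivalent regular networks may be exponentially larger. Regularity is thus a much narrower condition than the ordering that it guarantees, even among networks of constant size.

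The restriction to one hidden layer also has a cost. With two hidden layers, $R_3$ is computed by a positive network with seven hidden neurons, one for each premise and one for each rule. Theorem 17 therefore separates positive threshold circuits of depths three and two, by a constant against $2^{\Omega(p)}$ gates.

All these statements are asymptotic. The constants in our exponents are small, and we have not tried to optimize them.

## 7. Conclusion

We have determined how large a regular network must be in order to hold a fixed *M of N* theory over disjoint blocks. Its size is constant if the outline has no trade, linear if there are trades but each has a shortcut, and exponential otherwise. The exponential case occurs already for two rules with five premises in total, which a non-regular network computes with ten hidden neurons.

Three questions are left for future work. The first is to classify theories whose premises overlap. The second is whether the fidelity bound of Theorem 22 extends from strict trades to all rigid trades. The third is to find the least number of hidden neurons for which a network computing a monotone function may have only exponentially large regular equivalents. For sigmoidal networks, this number is at most ten.

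## References

[1] R. Beigel, N. Reingold, D. Spielman, PP is closed under intersection, J. Comput. System Sci. 50 (1995) 191–202.

[2] X. Chen, I.C. Oliveira, R.A. Servedio, Addition is exponentially harder than counting for shallow monotone circuits, in: Proc. STOC, 2017; arXiv:1508.03061.

[3] H. Daniels, M. Velikova, Monotone and partially monotone neural networks, IEEE Trans. Neural Networks 21 (2010) 906–917.

[4] A.S. d'Avila Garcez, K. Broda, D.M. Gabbay, Symbolic knowledge extraction from trained neural networks: A sound approach, Artificial Intelligence 125 (2001) 155–207.

[5] C.C. Elgot, Truth functions realizable by single threshold organs, in: Proc. Symposium on Switching Circuit Theory and Logical Design, 1961.

[6] T. Gvozdeva, A. Slinko, Weighted and roughly weighted simple games, Math. Social Sci. 61 (2011) 20–30; arXiv:0912.5364.

[7] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

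[8] J. Håstad, M. Goldmann, On the power of small-depth threshold circuits, Computational Complexity 1 (1991) 113–129.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[10] T. Hofmeister, The power of negative thinking in constructing threshold circuits for addition, in: Proc. Structure in Complexity Theory Conference, 1992.

[11] W. Maass, G. Schnitger, E.D. Sontag, On the computational power of sigmoid versus Boolean threshold circuits, in: Proc. FOCS, 1991.

[12] D. Mikulincer, D. Reichman, Size and depth of monotone neural networks: Interpolation and approximation, in: Proc. NeurIPS, 2022; arXiv:2207.05275.

[13] R. O'Donnell, K. Wimmer, Approximation by DNF: Examples and counterexamples, in: Proc. ICALP, 2007.

[14] A. Taylor, W. Zwicker, A characterization of weighted voting, Proc. Amer. Math. Soc. 115 (1992) 1089–1094.

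[15] G.G. Towell, J.W. Shavlik, Extracting refined rules from knowledge-based neural networks, Machine Learning 13 (1993) 71–101.

[16] A.W. Tucker, Dual systems of homogeneous linear relations, in: H.W. Kuhn, A.W. Tucker (Eds.), Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 3–18.

[17] A.C. Yao, Circuits and local computation, in: Proc. STOC, 1989.
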